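# On a Relay Channel That Needs Unbounded Block Decoding Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decode-forward and compress-forward recover each message one block after it is sent, whereas noisy network coding was introduced with a delay of unboundedly many blocks. This delay later proved unnecessary for the noisy network coding region. We ask whether unbounded delay can be necessary for capacity itself, and show that it can, already with one source, one relay, one destination and no feedback.

Let $C_d$ be the largest rate of block Markov codes in which the relay uses only earlier blocks and every message is decoded $d$ blocks after it arrives. The block length and the coding functions are unrestricted. We construct a discrete memoryless relay channel of capacity 4 bits for which
$$\alpha\,(d+1)^{-\gamma}\;\le\;4-C_d\;\le\;\frac{2}{(d+2)(d+3)}\qquad\text{for all } d\ge1,$$
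where $\alpha,\gamma>0$ are absolute constants. On this channel the delay must therefore grow as a power of the inverse gap to capacity. We do not determine the exact power.

On the same channel the relay can neither compress nor bin. In every reliable code of rate close to 4, almost all relay symbols are earlier received symbols, reordered and possibly complemented. The order and the complementing may depend on a side variable of small information rate.

## I. Introduction

The standard schemes for the relay channel [1] divide time into long blocks. The relay processes what it has heard in past blocks, and the destination decodes each message after some further blocks. One block is enough for the schemes of Cover and El Gamal [2]. Noisy network coding (NNC) [3] instead repeats one message over a number of blocks that tends to infinity.

Zhong, Abu Al Haija and Vu [4] asked which ingredients of NNC are really needed: the absence of Wyner-Ziv binning, the relaxed decoding of compression indices, or message repetition with its unbounded delay. They compared the rates guaranteed by particular decoders. In this paper we treat the questions about delay and binning as converse problems over all codes.

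### A. Related work

#### 1) Removing unbounded delay

Several schemes that were first stated with unbounded delay have been matched with bounded delay.

- Backward decoding [5] waits for the last block. For decode-forward, a sliding window gives the same rate [6].
- For the one-way relay channel, [4] shows that compress-forward without binning attains the NNC rate with one block of delay. For networks with several sources, [4] argues that unbounded repetition is needed.
- Yassaee and Aref [7] and Hou and Kramer [8] show that short messages and a window of bounded length do attain the NNC region for multicast messages. The shortfall found in [4] is specific to the protocols considered there.

These results concern achievable regions. They leave open whether bounded delay always suffices for capacity.

#### 2) Converses involving rounds or delay

- Interactive function computation can require unboundedly many rounds [9], [10]. There, two parties answer each other. In a one-way relay channel the source hears nothing and the destination sends nothing.
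- Streaming codes for relays [11] trade rate against delay under adversarial erasures. In our model the noise is memoryless and each block is long enough to average it.
- Recent undecidability results (see [12] and its references) exclude algorithms for computing relay capacities. They do not settle the delay question, since $C_d$ is itself a supremum over unbounded block lengths.

We know of no earlier memoryless three-node relay channel for which every finite block delay has been shown to lose rate.

#### 3) Tools

Masking a direct link by noise that the relay observes is an idea of Cover and Kim [13]. That agreement between correlated observers favors single coordinates goes back to Witsenhausen [14]. Related Fourier rigidity results for i.i.d. erasure sources appear in [15]. Our inputs come from an arbitrary codebook and are only close to i.i.d. in entropy rate. We handle this by combining Marton's inequality [16], conditioning on a sparse sample as in [17], and the theorem of Friedgut, Kalai and Naor (FKN) [18]. The random paths in our analysis resemble those of the mirror model [19].

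### B. Summary of main results

All results except Proposition 1 concern one explicit channel, the *switch channel*, which is built for this purpose.

- Its capacity is 4 bits, and delay $d\ge1$ achieves $4-2/((d+2)(d+3))$ (Theorem 1).
- Block Markov codes with delay $d$ lose at least $\alpha(d+1)^{-\gamma}$ (Theorem 2). The same holds on a two-way version with non-adaptive users (Corollary 1).
- Near capacity, the relay must act almost everywhere as an interleaver, given a side variable of small information rate. This holds with no constraint on delay (Theorem 3).
- Lower bounds achieved with a fixed delay, including those of [2], stay bounded away from capacity even when applied to products of the channel (Corollary 2).

## II. One-Way Relay Channel

Logarithms are binary and $h$ is the binary entropy function.

### A. Block Markov codes with delay $d$

Consider a discrete memoryless relay channel $p(y,y_r|x,x_r)$ with capacity $C$. A *block Markov code with delay $d$* sends independent uniform messages $M_1,\dots,M_b\in[1:\lceil 2^{nR}\rceil]$ over $b+d$ blocks of $n$ channel uses, subject to three rules.

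- The source input in block $j$ is a function of the messages with index at most $j$.
- The relay input in block $j$ is a function of its outputs in blocks $1,\dots,j-1$.
- The estimate of $M_j$ is a function of the destination outputs in blocks $1,\dots,j+d$.

Let $P_e$ be the probability that some estimate is wrong. A rate $R$ is achievable with delay $d$ if, for every $b$, there are such codes with arbitrarily small $P_e$. The supremum of these rates is $C_d$. Randomization does not help, since it can be fixed at its best value.

**Proposition 1.** *For every discrete memoryless relay channel, $C_d$ is nondecreasing and tends to $C$.*

*Proof.* Monotonicity is clear, and letting $b\to\infty$ gives $C_d\le C$. For the limit we use the stacking argument of [20]. Given $R<C$, take a code of length $\ell$ with $I(M;Y^\ell)>\ell R$. Run $n$ copies of it over a group of $\ell$ blocks, with the $t$th symbols of all copies in the $t$th block. This gives $n$ uses of a memoryless channel from $M$ to $Y^\ell$. Use them to send the $\ell$ messages that arrived during the preceding group. The delay is less than $2\ell$. ∎

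The question is whether this limit is always reached at a finite $d$.

### B. The switch channel

Each channel use has two *lanes* $l=1,2$. In lane $l$ the source sends three bits $(A_l,B_l,W_l)$ and the relay sends $U_l\in\{0,1,?\}$. The channel draws fair bits $S_1,S_2,Z_1,Z_2$ and a uniform *switch* $\Gamma\in\{1,2,3\}$, all independent.

The relay receives $Y_{r,l}=A_l$ if $S_l=1$, and $Y_{r,l}=\,?$ otherwise. Let
$$T_l=\mathbf 1\{U_l\ne\,?\},\qquad E_l=\mathbf 1\{U_l=B_l\oplus1\}.$$
Thus $T_l$ indicates that the relay is active, and $E_l$ that it contradicts the source. Define the parities
$$(\Lambda_1,\Lambda_2)=\begin{cases}(B_1\oplus A_1,\;B_2\oplus A_2),&\Gamma=1,\\ (B_1\oplus A_2,\;B_2\oplus A_1),&\Gamma=2,\\ (B_1\oplus B_2,\;A_1\oplus A_2),&\Gamma=3.\end{cases}$$
The destination output $Y$ consists of $\Gamma$ and, for each lane, the three bits
$$G_l=W_l\oplus S_l,\qquad T_l,\qquad V_l=\Lambda_l\oplus E_lZ_l .$$
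Since $H(Y)\le6+\log3$ and $H(Y|X,X_r)\ge2+\log3$, the cut-set bound gives $C\le4$.

The design works as follows. To unmask $W$, the relay has to convey $S$ through its activity pattern $T$. Whenever it is active, it has to agree with $B$, although it sees only half of $A$.

A graph is convenient for describing codes. For $L$ channel uses, number the $N=2L$ lanes by $i\in[1:N]$. Write $\tau(\cdot)$ for the block of a lane or of a use. Lane $i$ has an *in-port* carrying $B_i$ and an *out-port* carrying $A_i$.

A *wiring* is an injective map $\pi$ from a subset of the lanes into the lanes, with $\tau(\pi(i))<\tau(i)$. It draws an edge from out-port $\pi(i)$ to in-port $i$. In-ports outside the domain of $\pi$ are *free*. The switch divides the four ports of a use into two pairs, and $\Lambda_1,\Lambda_2$ are the parities of these pairs. Edges and pairs link up into disjoint paths and cycles, which we call *strands*.

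### C. Achievable rate with delay $d$

Fix a width $w$ and divide each block into $n/w$ groups of $w$ uses.

#### 1) Codebook generation

For each block $j\le b$ and each message, draw all bits $A_i,W_i$ of that block independently and uniformly. For $j>b$, draw one such word. For each group and each pair of consecutive blocks, draw an independent uniform bijection from the $2w$ lanes of the group in the later block to those in the earlier block. These bijections form a wiring $\pi$.

#### 2) Encoding

In block $j$ the source sends the word of $M_j$ together with $B_i=A_{\pi(i)}$. The relay sends $U_i=Y_{r,\pi(i)}$. In the first block, $B_i=0$ and $U_i=\,?$. No contradiction ever occurs.

#### 3) Decoding

Having decoded $M_{j-1}$, the destination knows $B$ in block $j$. It looks for the unique word of block $j$ that is jointly typical with these bits, the wiring, and the outputs of blocks $j,\dots,j+d$. Each group counts as one letter.

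**Theorem 1.** *For the switch channel and every $d\ge1$,*
$$C_d\ge4-\frac{2}{(d+2)(d+3)}.$$
*In particular, $C=4$.*

*Proof.* See Appendix A. ∎

### D. Converse

**Theorem 2.** *There are absolute constants $\alpha,\gamma>0$ such that, for the switch channel and every $d\ge1$,*
$$C_d\le4-\alpha(d+1)^{-\gamma}.$$

The proof has three parts. Every good code has a wiring, every wiring makes some outputs predictable, and predictable outputs cost rate.

Write $M$ for all the messages and $Y$ for all the destination outputs. We consider codes of total length $L$ with
$$I(M;Y)\ge(4-\epsilon)L.\tag{1}$$
A quantity is *negligible* if its absolute value is at most $K\epsilon^a$ for absolute constants $K,a>0$. These constants may change from line to line. They never depend on the code, its length or its delay.

**Lemma 1.** *Suppose that a code for the switch channel satisfies (1) and that its relay uses only earlier blocks. Then there is a random variable $\Theta$, generated from $M$ independently of the channel noise, for which $I(M;\Theta)/N$ is negligible. It determines a wiring $\pi$ and bits $c_i$ such that*
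$$B_i=\begin{cases}c_i,& i\text{ free},\\ A_{\pi(i)}\oplus c_i,&\text{otherwise}\end{cases}\tag{2}$$
*for all but a negligible expected fraction of the lanes.*

*Proof.* See Appendix B. ∎

Fix an integer $m$ and $d\in\{1,2,\dots,\infty\}$. Given a wiring and the switches, consider a piece of a strand that passes through at most $2m$ uses, each of them once. Let $v$ be the last of these uses in time. We call $v$ *redundant* if, for some such piece, one of the following holds.

- The piece is a whole cycle.
- Both ends of the piece are in-ports $i$, each of which is free or satisfies $\tau(\pi(i))<\tau(v)-d$.

**Lemma 2.** *Let $\lambda\ge50$ be an integer and $m=2\lambda^4$. Fix a wiring. Give each free in-port weight 1, and every other in-port $i$ the weight*
$$\min\Big\{1,\ \frac{\tau(i)-\tau(\pi(i))}{d+1}\Big\}.$$
*If the mean weight is at least $1/\lambda$, then the expected fraction of redundant uses is at least $10^{-4}\lambda^{-20}$.*

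*Proof.* See Appendix C. ∎

**Lemma 3.** *In the setting of Lemma 1, suppose either that the code has delay $d$ and $P_e\le\epsilon$, or that $d=\infty$. Then the expected fraction $\rho$ of redundant uses satisfies $\rho\le K\sqrt m\,\epsilon^a$.*

*Proof.* Condition on $\Theta$ and all the switches, and choose one piece for each redundant use $v$. The piece passes through both in-ports of $v$, because an out-port would lead it to a later use. So its parity at $v$ is $\Lambda_1=B_1\oplus B_2$.

Call a use *faulty* if one of its lanes violates (2) or has $E_i=1$. The expected fraction $\eta$ of faulty uses is negligible, by Lemma 1 and by (4) in Appendix B.

Suppose the piece contains no faulty use. Then the sum of its bits $V$ equals a known sum of constants $c_i$, plus at most two bits $A_k$ with $\tau(k)<\tau(v)-d$. These bits are functions of messages decoded before block $\tau(v)$. If no decoding error occurs, the bit $V_1$ at $v$ can therefore be computed from earlier outputs.

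A faulty use lies on at most $8m$ chosen pieces. Hence the expected fraction of uses that are redundant and wrongly predicted is at most $8m\eta+\epsilon$. Apply the chain rule in time order to the six output bits of each use. Fano's inequality and $h(x)\le2\sqrt x$ give
$$\tfrac1L H(G,T,V\,|\,\Gamma,\Theta)\le6-\rho+2\sqrt{8m\eta+\epsilon}.$$
By (1) and (4), the left side is at least $6-\epsilon-I(M;\Theta)/L$. ∎

*Proof of Theorem 2.* Let $\epsilon>2(4-C_d)$. Take a code of rate $4-\epsilon/2$ and delay $d$, with $b$ large and $P_e$ small. By Fano's inequality it satisfies (1) with $L=(b+d)n$.

In any wiring every weight is at least $1/(d+1)$. So Lemmas 2 and 3, with $\lambda=\max\{50,d+1\}$, give
$$10^{-4}\lambda^{-20}\le K\lambda^2\epsilon^a.$$
Thus $\epsilon\ge(10^4K\lambda^{22})^{-1/a}$. Let $\epsilon$ decrease to $2(4-C_d)$. ∎

*Remark 1.* The least delay that comes within $\Delta$ of capacity lies between $\Omega(\Delta^{-1/\gamma})$ and $O(\Delta^{-1/2})$. In particular, $C_d<C_{d+1}$ for infinitely many $d$.

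*Remark 2.* The converse can be read without blocks. Suppose the relay has a processing latency of $n$ symbols, message bits arrive at a constant rate, and each is due $D$ symbols after its arrival. This is a block Markov code with $d=\lceil D/n\rceil$. On the switch channel, capacity can therefore be approached only if $D/n\to\infty$, however large $n$ is.

## III. Two-Way Relay Channel

Take two independent switch channels that share one relay. One runs from user 1 to user 2, and the other from user 2 to user 1. The relay may process its two observations jointly. A user is *non-adaptive* if its input depends only on its own messages, as in all the schemes of [4].

**Corollary 1.** *This two-way relay channel has capacity region $[0,4]^2$. With non-adaptive users and delay $d\ge1$, the closure of the achievable region is $[0,C_d]^2$, which is strictly smaller.*

*Proof.* Separate codes achieve both squares, and the cut-set bound limits each rate to 4.

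Given a code with delay $d$, fix the messages of user 2 and the noise of the reverse channel at values that minimize the forward error probability. What remains is a one-way code with delay $d$. Hence $R_1\le C_d$, and likewise $R_2\le C_d$. ∎

## IV. Implications for Relaying Schemes

### A. Implication for Wyner-Ziv binning

For the compress-forward rate of the one-way channel, binning is optional [4]. Near the capacity of the switch channel, the relay has almost no freedom. We use the convention $?\oplus c=\,?$.

**Theorem 3.** *There are absolute constants $K,a>0$ with the following property. Take any code for the switch channel with a strictly causal relay, rate at least $4-\epsilon$ and error probability at most $\epsilon$. No delay constraint is imposed. Put $\delta=K\epsilon^a$.*

*Then there is a random variable $\Theta$, generated from $M$ independently of the channel noise, with $I(M;\Theta)\le\delta N$. It determines bits $c_i$ and a partial injection $\pi$ that maps lanes to lanes of earlier uses. For all but an expected fraction $\delta$ of the lanes, $\pi(i)$ is defined and*
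$$B_i=A_{\pi(i)}\oplus c_i,\qquad U_i=Y_{r,\pi(i)}\oplus c_i.\tag{3}$$

*Proof.* See Appendix D. ∎

*Remark 3.* The first identity in (3) says that the source must send almost every bit $A_k$ a second time. The second says that the relay must pass on its symbols one by one, erasures included.

### B. Implication for message repetition

Write $p^k$ for the $k$-fold product of a relay channel $p$, regarded as one relay channel with larger alphabets.

**Corollary 2.** *Let $R(\cdot)$ be a lower bound that is achieved on every relay channel by block Markov codes with the same finite delay $d\ge1$. For the switch channel $p$,*
$$\sup_k\tfrac1kR(p^k)\le C_d<C.$$

*Proof.* A code for $p^k$ with block length $n$ is a code for $p$ with block length $kn$ and the same delay. ∎

This applies with $d=1$ to decode-forward, compress-forward and their combination in [2, Theorem 7]. It also applies to the NNC bound, which equals the compress-forward bound for one relay [3].

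*Remark 4.* The thesis of [4], that a message must be spread over unboundedly many blocks, is thus true for the capacity of some channels, although it fails for the NNC region. Neither several sources nor several destinations are needed.

*Remark 5.* We make no claim about the third ingredient of NNC, relaxed decoding. In the scheme of Theorem 1, the decoded messages and the outputs determine everything that the relay sent.

## V. Conclusion

Bounded block delay does not always achieve the capacity of the three-node relay channel. On the switch channel, the loss at delay $d$ lies between two inverse powers of $d$, and every nearly optimal relay is close to an interleaver. The exponent $\gamma$ given by our proof is large, and it remains open whether the true loss has order $d^{-2}$. We also do not know whether the Gaussian relay channel needs unbounded delay.

## Appendix A: Proof of Theorem 1

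Consider one group in blocks $j,\dots,j+d$. Let $\mathbf A,\mathbf B,\mathbf W$ be its source bits in block $j$, and let $\mathbf Y$ be its outputs in all $d+1$ blocks. In the random ensemble the groups are i.i.d. By the packing lemma, the error probability tends to zero for fixed $b$ if, for each $j$,
$$wR<I(\mathbf A,\mathbf W;\mathbf Y|\mathbf B,\pi)=4w-H(\mathbf A|\mathbf Y,\mathbf B,\pi).$$
The equality holds because $T$ in block $j+1$ reveals $S$ in block $j$, and hence reveals $\mathbf W$.

Form the strands within these $d+1$ blocks. One port value on a strand, together with $\mathbf Y$, determines all the others. So $H(\mathbf A|\mathbf Y,\mathbf B,\pi)$ is at most the expected number of strands that contain an out-port of block $j$ but no in-port of block $j$. Such a strand is either a cycle or a path with both ends at out-ports of block $j+d$.

Let $X_k$ be the number of strands that cross the last $k$ of these blocks from side to side, when those $k$ blocks are considered alone. Each path just described contains two crossings of the last $d$ blocks. Each crossing of all $d+1$ blocks contains another one. Hence there are at most $(X_d-X_{d+1})/2$ such paths.

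Now let $w\to\infty$. Each step along a strand reveals one value of a uniform bijection. So for any fixed number of steps, the probability of revisiting a use tends to zero. At each new use, the strand reverses its direction in time with probability $1/3$.

The limiting walk leaves the $d+1$ blocks almost surely, so the expected number of cycles is $o(w)$. Also $\mathbb EX_k/(2w)\to p_k$, the probability that this walk crosses $k$ blocks. Summing over repeated reflections gives
$$p_1=\frac23,\qquad p_{k+1}=\frac{\frac23p_k}{1-\frac13(1-p_k)},$$
whose solution is $p_k=2/(k+2)$. Therefore
$$\limsup_{w\to\infty}\frac1wH(\mathbf A|\mathbf Y,\mathbf B,\pi)\le p_d-p_{d+1}=\frac2{(d+2)(d+3)}.$$
Some deterministic choice of codebooks and wiring does as well as the ensemble. ∎

## Appendix B: Proof of Lemma 1

We may assume that $\epsilon$ is small. Write $x\approx y$ if $x-y$ is negligible, and $x\lesssim y$ if $x\le y$ up to a negligible term. Expectations include an average over a uniform lane $i$.

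An *$s$-sample* is a random set that contains each lane independently with probability $s$ and is independent of the message. We identify $S$ with the $\frac12$-sample $\{k:S_k=1\}$. The restriction of $A$ to a set $R$ is $A_R$. Entropies are conditioned on the samples that appear in them. The relay's input $U$ is a function of $(S,A_S)$.

We use two published results.

- **Marton's inequality** [16]. A random vector $T\in\{0,1\}^N$ can be coupled with a uniform vector so that the expected fraction of disagreements is at most $\sqrt{1-H(T)/N}$.
- **The FKN theorem** [18], in the form of [21, Sec. 2.5]. Let $f:\{\pm1\}^N\to\{\pm1\}$ have Fourier weight $w_1$ at degree one. Then $f$ differs from some function $\pm x_k$ on at most a fraction $K(1-w_1)$ of the inputs, where $K$ is absolute.

### Step 1: Consequences of the rate

Given $M$, the vector $G$ determines $S$, and hence $T$ and $E$. Each contradiction then adds one fair bit to $V$. With $|E|=\sum_iE_i$, this gives
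$$I(M;Y)=H(G,T,V|\Gamma)-N-\mathbb E|E|.\tag{4}$$
By (1), it follows that $\mathbb E|E|\le\epsilon N$, $H(T)/N\approx1$ and $H(T,V|\Gamma)/N\approx2$. Outside the contradictions, $V$ is a function of $(A,B,\Gamma)$. Thus
$$2\lesssim\tfrac1N\big[H(A)+H(T|A)+H(B|A)\big].\tag{5}$$

Put $t=\Pr(T_i=1|A,i)$ and $q=\min_c\Pr(B_i=c|A,i)$. Since $U$ and $B$ are independent given $A$, we have $\mathbb E[tq]\le\epsilon$. Let $\mathcal F$ be the event $t>\sqrt\epsilon$. Then $\mathbb E[q\mathbf 1_{\mathcal F}]\le\sqrt\epsilon$, and so
$$\tfrac1NH(B|A)\lesssim\Pr(\mathcal F^c),\qquad\tfrac1NH(T|A)\lesssim\mathbb E[h(t)\mathbf 1_{\mathcal F}].$$
Substituting into (5) gives $\mathbb E[(1-h(t))\mathbf 1_{\mathcal F}]\approx0$. By Pinsker's inequality, $\mathbb Et\approx\Pr(\mathcal F)/2$. But $H(T)/N\approx1$ forces $\mathbb Et\approx1/2$, so $\Pr(\mathcal F)\approx1$. Using (5) again,
$$\tfrac1NH(B|A)\approx0,\quad\tfrac1NH(A)\approx1,\quad\tfrac1NH(T|A)\approx1,\quad\mathbb E|t-\tfrac12|\approx0.\tag{6}$$

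### Step 2: Entropies of samples

For any random vector $D$, any variable $F$ and an independent $s$-sample $R$,
$$\frac{d}{ds}H(D_R|F)=\sum_kH(D_k|D_{R\setminus\{k\}},F).\tag{7}$$
The right side is nonincreasing in $s$, so $H(D_R|F)$ is concave in $s$.

For an $r$-sample $Q$ and an independent $s$-sample $R$, put
$$\Phi(r,s)=\tfrac1NH(B_Q|A_R)=\tfrac1N\big[H(B_Q)+H(A_R|B_Q)-H(A_R)\big].$$
This is concave in $r$. By (6), $H(A_R)/N\approx s$, so $\Phi$ is negligibly close to a concave function of $s$. Also $\Phi(r,1)\approx0$. Consequently
$$\Phi(r,0)-\Phi(r,\tfrac12)\lesssim\tfrac12\Phi(r,0).\tag{8}$$

For the reverse inequality, apply Marton's inequality conditionally on $(A,B,Q)$. It couples $T$ with an independent $\frac12$-sample $S'$ that differs from $T$ in a negligible fraction of the lanes. Then $U$ differs in a negligible fraction of the lanes from the word obtained by erasing $B$ outside $S'$. Data processing and Fano's inequality give
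$$\Phi(r,0)-\Phi(r,\tfrac12)\ge\tfrac1NI(B_Q;U)\gtrsim\tfrac1NI(B_Q;B_{S'})\ge\Phi(\tfrac r2,0)\ge\tfrac12\Phi(r,0).$$
By (8), every inequality here is tight up to a negligible term.

A concave function on $[0,1]$ that is within $\eta$ of its chord at the midpoint is within $2\eta$ of it everywhere. Apply this to $\Phi(\cdot,0)$, and then to the concave approximation of $\Phi(r,\cdot)$. For some negligible $\eta_0>0$,
$$|\Phi(r,s)-r(1-s)\Phi(1,0)|\le\eta_0\qquad\text{for all }r,s\in[0,1].\tag{9}$$

### Step 3: An identity for projections

Let $r_0=\sqrt{\eta_0}$ and $\Theta_0=(Q,B_Q)$, where $Q$ is an $r_0$-sample. All later samples are independent of $\Theta_0$. For an $s$-sample $R$, equations (7) and (9) and concavity in $r$ give
$$\frac1N\sum_iH(B_i|\Theta_0,A_R)\le\frac{\Phi(r_0,s)}{r_0}\lesssim\Phi(1,s)\lesssim\frac1NH(B|\Theta_0,A_R).$$
It follows that, for every random variable $F$,
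$$\frac1N\sum_iI(B_i;F|\Theta_0,A_R)\lesssim\frac1NI(B;F|\Theta_0,A_R).\tag{10}$$

Define
$$\beta_i=(-1)^{B_i}-\mathbb E[(-1)^{B_i}|\Theta_0],$$
so that $|\beta_i|\le2$. For a set $R$, let $\Pi_R=\mathbb E[\,\cdot\,|\Theta_0,A_R]$ and $\beta^R=\Pi_R\beta$. We use the inner product $\langle f,g\rangle=\mathbb E[f_ig_i]$, which also averages over any samples. For such vectors, $\approx$ refers to the corresponding norm. Put $\sigma^2=\|\beta\|^2$ and, for an $s$-sample $R$,
$$\psi(s)=\|\beta^R\|^2=\langle\beta,\beta^R\rangle.$$
Note that $\psi(0)=0$.

Let $(R,R')$ be random sets, independent of $(A,B,\Theta_0)$, whose intersection is an $s$-sample. We claim that, uniformly in $s$,
$$\langle\beta^R,\beta^{R'}\rangle\approx\psi(s).\tag{11}$$

To see this, draw $F$ from the conditional law of $A_{R'}$ given $(\Theta_0,A_R)$, using fresh randomness. Then
$$I(B;F|\Theta_0,A_{R\cap R'})\le I(A_R;A_{R'}|\Theta_0,A_{R\cap R'})\le N-H(A|\Theta_0).$$
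The right side is a negligible multiple of $N$. The variable $F$ determines $A_{R\cap R'}$. So (10) and Pinsker's inequality give
$$\mathbb E[\beta|\Theta_0,F]\approx\beta^{R\cap R'}.$$
The left side equals $\mathbb E[\beta^R|\Theta_0,F]$, and $(\Theta_0,A_R,F)$ has the law of $(\Theta_0,A_R,A_{R'})$. Hence $\Pi_{R'}\Pi_R\beta\approx\Pi_{R\cap R'}\beta$. Taking the inner product with $\beta$ proves (11).

### Step 4: The relay's activity follows one erasure

Partition the lanes uniformly at random into $R_1,\dots,R_k$, where $k$ is 2 or 8. By (11),
$$0\le\Big\|\beta-\sum_l\beta^{R_l}\Big\|^2\approx\sigma^2-k\,\psi(1/k).\tag{12}$$

Except at contradictions, $T_i\beta_i$ can be computed from $U_i$ and $\Theta_0$. Therefore $T\beta\approx\Pi_S(T\beta)=T\beta^S$. By (6), $\|T\beta\|^2=\mathbb E[t\beta_i^2]\approx\sigma^2/2$. On the other hand, (12) gives
$$\|T\beta^S\|^2+\|(1-T)\beta^S\|^2=\psi(\tfrac12)\lesssim\sigma^2/2.$$
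It follows that
$$\beta^S\approx T\beta.\tag{13}$$

For fixed $A$ and $i$, regard $2T_i-1$ as a Boolean function of $S$, with Fourier weight $w_k$ at degree $k$. The set $S$ is exactly uniform, whatever the codebook is.

Take $\frac12$-samples $S,S'$ whose coordinate pairs are i.i.d. with correlation $-\frac12$. Their intersection is a $\frac18$-sample, and
$$\mathbb E[T_i(S)T_i(S')|A,i]=\frac14\Big(1+2(2t-1)+\sum_kw_k\big(-\tfrac12\big)^k\Big)\ge\frac18+\Big(t-\frac12\Big)+\frac3{32}(1-w_1).$$
Multiply by $\beta_i^2$ and average. By (11)–(13), the left side becomes at most $\sigma^2/8$ plus a negligible term. Hence $\mathbb E[\beta_i^2(1-w_1)]\approx0$.

For fixed $A$ and $i$, let
$$D_i(S)=\tfrac12+\xi\,(S_\kappa-\tfrac12),\qquad\kappa=\kappa_A(i),\quad\xi=\xi_A(i)\in\{\pm1\},$$
be the function of this form that is closest to $T_i$. Let $e_i$ be the probability over $S$ that they differ. The FKN theorem gives $\mathbb E[\beta_i^2e_i]\le\eta_1$ for a negligible $\eta_1>0$. With (13),
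$$\beta^S\approx D(S)\beta.\tag{14}$$

Let $J'_A=\{i:e_i\le\sqrt{\eta_1}\}$. For $i\in J'_A$, the function $T_i$ must depend on $S_\kappa$, since otherwise $e_i=\frac12$. Causality then gives $\tau(\kappa_A(i))<\tau(i)$.

Form $J_A\subseteq J'_A$ by keeping one lane for each value taken by $\kappa_A$. For each discarded lane, $T_i$ is within $2\sqrt{\eta_1}$ of a retained activity bit or its complement. Hence
$$H(T|A)\le N-\big(1-h(2\sqrt{\eta_1})\big)\,\mathbb E|J'_A\setminus J_A|.$$
By (6), a negligible fraction of the lanes is discarded. Thus $\kappa_A$ restricted to $J_A$ is a wiring, and
$$\mathbb E\big[\beta_i^2\,\mathbf 1\{i\notin J_A\}\big]\approx0.\tag{15}$$

This wiring still depends on all of $A$. The last two steps remove that dependence.

### Step 5: Passing to a sparse sample

Let $0<r\le\frac12$. Take $\frac12$-samples $S,S'$ with i.i.d. coordinate pairs whose intersection is an $r$-sample. For either sign $\xi$, we have $\mathbb E[D_i(S)D_i(S')|A,i]=r$. So (11) and (14) give $\psi(r)\approx r\sigma^2$.

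Now let $R\subseteq S$ be an $r$-sample obtained by thinning $S$. Then
$$\mathbb E[S_k-\tfrac12\,|\,R]=\frac{R_k-r}{2(1-r)}.$$
Since $\langle\beta^R,\beta^S\rangle=\langle\beta^R,\beta\rangle=\psi(r)$, equation (14) yields
$$\big\langle\beta^R,\ \xi(R_\kappa-r)\beta\big\rangle\approx r(1-r)\sigma^2.$$
The vector $\zeta=(r+\xi(R_\kappa-r))\beta$ therefore satisfies $\langle\beta^R,\zeta\rangle\approx r\sigma^2$. Also $\|\zeta\|^2=r\sigma^2$. Hence
$$\|\beta^R-\zeta\|^2\le\eta_2$$
for a negligible $\eta_2>0$ that does not depend on $r$.

Choose $r=\sqrt{\eta_2}$. Given $(A,B,\Theta_0,i)$, the event $\kappa\in R$ has probability $r$. Conditioned on it, $R$ has the law of $R\cup\{\kappa\}$. Thus
$$\big\|\beta^{R\cup\{\kappa\}}-(r+\xi(1-r))\beta\big\|^2\le\eta_2/r\approx0.\tag{16}$$
Here $\beta_i^{R\cup\{\kappa\}}$ means $\beta_i^{R\cup\{k\}}$ evaluated at $k=\kappa_A(i)$.

Put $\Theta_1=(\Theta_0,R,A_R)$ and
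$$g_{ik}(x)=\mathbb E[\beta_i|\Theta_1,A_k=x],$$
with value zero if the conditioning event is null. Then $\beta_i^{R\cup\{k\}}=g_{ik}(A_k)$. By (15) and (16),
$$\mathbb E\big[\mathbf 1\{i\in J_A\}\,g_{i\kappa}(A_\kappa)^2\big]\approx\sigma^2.\tag{17}$$

### Step 6: The wiring

Draw $\tilde A$ from the conditional law of $A$ given $\Theta_1$, using fresh randomness. Set $\Theta=(\Theta_1,\tilde A)$. Then
$$I(M;\Theta)=I(M;\Theta_1)\le(r_0+r)N.$$
Let $\pi$ be $\kappa_{\tilde A}$ restricted to $J=J_{\tilde A}$. Since $(\Theta_1,\tilde A)$ has the law of $(\Theta_1,A)$, equation (17) also holds for $\tilde A$.

Let $u_k=\Pr(A_k=1|\Theta_1)$. The identity $u_kg_{ik}(1)+(1-u_k)g_{ik}(0)=\beta_i^R$ implies
$$|g_{ik}(0)+g_{ik}(1)|\le2|\beta_i^R|+8|u_k-\tfrac12|.$$
Put $k=\pi(i)$, multiply by $\mathbf 1\{i\in J\}$ and average. The first term on the right is negligible because $\psi(r)\approx0$. The second is negligible by Pinsker's inequality, because $\pi$ is injective and $H(A|\Theta_1)/N\approx1$.

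So replacing the argument $\tilde A_{\pi(i)}$ of $g$ by $A_{\pi(i)}$ changes (17) negligibly. That is, the vector
$$\hat\beta_i=\mathbf 1\{i\in J\}\,g_{i\pi(i)}(A_{\pi(i)})$$
satisfies $\|\hat\beta\|^2\approx\sigma^2$.

For $i\in J$, we have $\hat\beta_i=\mathbb E[\beta_i|\Theta,A_{\pi(i)}]$, because $\tilde A$ is independent of $(A,B)$ given $\Theta_1$. Therefore
$$\|\beta-\hat\beta\|^2=\sigma^2-\|\hat\beta\|^2\approx0.$$
The sign of $\hat\beta_i+\mathbb E[(-1)^{B_i}|\Theta_0]$ thus estimates $(-1)^{B_i}$ with negligible average error.

For fixed $\Theta$, the resulting estimate of $B_i$ depends on at most the one bit $A_{\pi(i)}$. So it equals either a constant $c_i$ or $A_{\pi(i)}\oplus c_i$. Removing from the domain of $\pi$ the lanes where it is constant gives (2). ∎

## Appendix C: Proof of Lemma 2

### Step 1: Completing the graph

The uses are the vertices, and the edges of the wiring are called *real*. There are as many unused out-ports as free in-ports. Match them arbitrarily by *virtual* edges. Give each edge the weight of its in-port.

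We first remove short cycles through virtual edges. Free groups are residually finite. So there is a finite group with an element $g_e$ for each virtual edge $e$, such that no nonempty reduced word of length at most $2m$ in these elements equals the identity.

Take one copy of the real graph for each group element $g$, with independent switches. Let each virtual edge $e$ run from copy $g$ to copy $gg_e$. Along a cycle with distinct vertices, the virtual edges spell a reduced word, since a cancellation would use the same edge twice. Hence every such cycle of length at most $2m$ is real.

The new graph has two incoming and two outgoing edges at every vertex, and no self-loops. Its mean edge weight is $\bar\omega\ge1/\lambda$. Redundancy is determined within a copy, so the expected fraction $\rho$ of redundant vertices is unchanged.

Along any walk, let the *height* rise by the weight of each edge traversed forward and fall by the weight of each edge traversed backward. A *hill* is a walk with a vertex at least 1 higher than both of its ends.

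### Step 2: Hills give redundant uses

Suppose a strand contains a hill with at most $2m$ edges and with distinct vertices. Shorten it to a minimal hill. Then every interior vertex is less than 1 below the highest vertex.

Edges between interior vertices therefore have weight less than 1. They are real, and their height differences equal their block differences divided by $d+1$. So the interior vertex $v$ that is last in time is a highest vertex.

Each end edge rises strictly toward the interior, so it arrives at an in-port $i$. If the edge is virtual, then $i$ is free. If it is real, then $d$ is finite and $\tau(v)-\tau(\pi(i))\ge d+1$, because the end is at least 1 below $v$. Thus $v$ is redundant.

### Step 3: A random walk often contains a hill

Start with a uniform edge, traversed in a uniform direction. At each vertex, leave by one of the three other ports, chosen uniformly. This non-backtracking walk is stationary, and its reversal has the same law.

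Let $e_k$ be its $k$th step, $\omega_k$ the weight of that step, and $\xi_k=\pm1$ its direction. Given the past, $\xi_{k+1}=\xi_k$ with probability $2/3$. Using this forward and backward gives
$$\mathbb E[\xi_l|e_k]=3^{-|k-l|}\xi_k.$$
Put $F=\sum_{k\le m}\omega_k\xi_k$ and $X=\sum_{k\le m}\xi_k$. Then
$$\mathbb E[FX]=\bar\omega\sum_{k,l}3^{-|k-l|}=\bar\omega\,\mathbb EX^2,\qquad\mathbb EX^2\ge m.$$
By the Cauchy–Schwarz inequality, $\mathbb EF^2\ge\bar\omega^2m\ge2\lambda^2$. Also $|F|\le m$, and $F$ is symmetric by reversal. Hence
$$\Pr(F<-\lambda)\ge\frac{\lambda^2}{2m^2}=\frac1{8\lambda^6}=:q.$$

Run two walks that are conditionally independent given a common first step. By Jensen's inequality, both have $F<-\lambda$ with probability at least $q^2$. They share their first $\lambda$ steps with probability $3^{1-\lambda}$, which is at most $q^2/2$ for $\lambda\ge50$.

So with probability at least $q^2/2$, they separate after fewer than $\lambda$ steps, and each then falls more than 1 below the branching vertex within $m$ further steps.

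Given the number of shared steps, the branching vertex is uniform, and the branches leave it through a uniform pair of distinct ports. Continue each branch to $m$ steps and reverse one of them. The result is a stationary non-backtracking walk $\mathcal W$ of $2m$ steps. Consequently
$$\Pr(\mathcal W\text{ contains a hill})\ge q^2/2.\tag{18}$$

### Step 4: Comparison with strands

Follow a strand for $2m$ steps from a uniform edge and direction. Given the switches, the map from one step to the next is a bijection. So each vertex on this route is uniform, and is redundant with probability $\rho$.

Every path with distinct vertices has the same probability for the strand as for $\mathcal W$. By Step 2,
$$\Pr(\mathcal W\text{ has distinct vertices and contains a hill})\le2m\rho.$$

Let $p$ be the probability that a non-backtracking walk begins with a cycle of length at most $2m$ with distinct vertices. By stationarity, $\mathcal W$ repeats a vertex with probability at most $2mp$.

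The strand follows each such cycle with the same probability as the walk. The switch at the starting vertex then closes it with probability $1/3$. The cycle is real by Step 1, so its last vertex in time is redundant. Thus $p/3\le2m\rho$.

Combining these bounds with (18) gives $q^2/2\le2m\rho+12m^2\rho\le14m^2\rho$. Hence
$$\rho\ge\frac1{7168\,\lambda^{20}}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Treat each channel use as a block. By Fano's inequality, (1) holds with $5\epsilon+h(\epsilon)$ in place of $\epsilon$, which only changes the constants. Lemma 1 supplies $\Theta$, $\pi$ and the bits $c_i$.

We first show that few in-ports are free. Take $d=\infty$. The mean weight in Lemma 2 is then the fraction $u$ of free in-ports, which is a function of $\Theta$. Lemmas 2 and 3 give
$$\Pr(u\ge1/\lambda)\le K\lambda^{22}\epsilon^a$$
for every integer $\lambda\ge50$. Choosing $\lambda=\max\{50,\lceil\epsilon^{-a/44}\rceil\}$ shows that $\mathbb Eu$ is negligible. This proves the first identity in (3).

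For the second, note that for each fixed set $S$,
$$\sum_{k\notin S}\big(1-H(A_k|\Theta,A_S)\big)\le N-H(A|\Theta).$$
The right side is a negligible multiple of $N$. So, given $(\Theta,S,A_S)$, the erased bits are almost fair on average.

Consider the event that $\pi(i)$ is defined, $\pi(i)\notin S$ and $T_i=1$. This event and $U_i$ are both determined by $(\Theta,S,A_S)$. Since $\pi$ is injective, Pinsker's inequality shows that $U_i\ne A_{\pi(i)}\oplus c_i$ on half of this event, up to a negligible probability. But such a disagreement is either a contradiction or a failure of (2). Hence the event has negligible probability.

By (6), $\Pr(T_i=1)\approx\frac12$. Since $S$ is independent of $\Theta$ and $\mathbb Eu\approx0$, also $\Pr(\pi(i)\in S)\approx\frac12$. It follows that $T_i=S_{\pi(i)}$ outside an event of negligible probability. Together with (2) and $\mathbb E|E|/N\approx0$, this gives $U_i=Y_{r,\pi(i)}\oplus c_i$ for all but a negligible expected fraction of the lanes. ∎

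## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] P. Zhong, A. Abu Al Haija and M. Vu, "On compress-forward without Wyner-Ziv binning for relay networks," arXiv:1111.2837, 2011.

[5] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[6] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] M. H. Yassaee and M. R. Aref, "Slepian-Wolf coding over cooperative relay networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0910.3509.

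[8] J. Hou and G. Kramer, "Short message noisy network coding with a decode-forward option," arXiv:1304.1692, 2013.

[9] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] M. Braverman, A. Garg, D. Pankratov and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.

[11] S. L. Fong et al., "Optimal streaming erasure codes over the three-node relay network," arXiv:1806.09768, 2018.

[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] T. M. Cover and Y.-H. Kim, "Capacity of a class of deterministic relay channels," in *Proc. ISIT*, 2007.

[14] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[15] H. Amini Khorasgani, H. K. Maji and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," in *Proc. EUROCRYPT*, 2022.

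[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[18] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[19] Th. W. Ruijgrok and E. G. D. Cohen, "Deterministic lattice gas models," *Phys. Lett. A*, vol. 133, 1988.

[20] R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Part I: Point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
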